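\documentclass[11pt]{amsart}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{obs}[thm]{Observation}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{alg}{Algorithm}

\newcommand{\off}{\mathsf{offset}}
\newcommand{\val}{\mathsf{val}}
\newcommand{\out}{\mathsf{out}}
\newcommand{\G}{\mathcal G}

\begin{document}

\title[A Direct Approach to Objective Improvement]{A Direct Approach to Objective Improvement\\ for Discounted Payoff Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The objective improvement algorithm of Dell'Erba, Dumas, and Schewe solves a discounted payoff game by minimising a sequence of linear objectives over one fixed polyhedron. Its original analysis obtains a better objective from the value of a subgame, and makes this step efficient by randomly perturbing the weights. We give a short proof of correctness that needs neither device. One greedy pass over the inequations that hold with equality shows that a better objective exists whenever the current minimum is positive, and finds it with $O(|E|\log|E|)$ exact arithmetic operations, where $E$ is the set of edges. The proof covers all games, including degenerate ones and those with edge-dependent discount factors, and it does not assume determinacy. It adapts the shift from Kozachinskiy's polyhedral value iteration. We give no new bound on the number of rounds.
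\end{abstract}

\maketitle

\section{Introduction}

We consider games in which two opponents push a token through a finite weighted graph forever. One of them wants the discounted sum of the weights to be large, and the other wants it to be small. These \emph{discounted payoff games} are a special case of Shapley's stochastic games~\cite{Sha53}. Parity and mean-payoff games reduce to them~\cite{Jur98,ZP96}, which explains their role in verification and synthesis.

Algorithms for these games include value iteration~\cite{Sha53,ZP96}, its polyhedral variant~\cite{Koz21}, strategy improvement~\cite{Pur95}, and pivoting methods for linear complementarity problems~\cite{FJS10}. Recent preprints use much heavier tools to give polynomial algorithms for games with a uniform discount factor~\cite{LXF26}, and for mean-payoff and parity games~\cite{Com26}.

Dell'Erba, Dumas, and Schewe~\cite{DDS26} introduced \emph{objective improvement}, a method in which the two players have identical roles. Each edge contributes an inequation. A pair of strategies selects one inequation per vertex, and a linear program minimises the total slack of the selected ones. As long as this minimum is positive, the pair is replaced by a \emph{better} one, that is, one with a smaller minimum. Their main result is that this method solves the game.

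Their analysis has three layers. First, the fixed-point characterisation of the value shows that a minimum of zero identifies optimal strategies. Second, better strategies exist because one can move towards the value of a subgame. This leaves another game to solve, so a third layer is needed for efficiency: in a non-degenerate game, one can search the neighbouring bases instead. Other games are made non-degenerate, almost surely, by random noise. The permitted size of the noise comes from a stability lemma and an estimate of denominators.

Our contribution is a proof in which one elementary lemma replaces the second and third layers. We compute a direction in which a vertex with an edge of slack zero keeps such an edge, while all other vertices lose slack on all of their edges. Better strategies can be read off from this direction, deterministically and in every game, with $O(|E|\log|E|)$ exact arithmetic operations. For the first layer a telescoping sum then suffices, so we assume no result about games.

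For a uniform discount factor, the direction is due to Kozachinskiy~\cite{Koz21}, and we compute it in the manner of Dijkstra's algorithm~\cite{Dij59}. Section~\ref{ssec:compare} says what is borrowed and what is added.

\subsection*{Organisation of the Paper}
Section~\ref{sec:prelims} fixes the notation, and Section~\ref{sec:outline} illustrates the idea and compares it with earlier work. Section~\ref{sec:general} states the main theorem and reduces it to the construction of better strategies, which is given in Section~\ref{sec:choose}. Section~\ref{sec:discuss} closes with a brief discussion.

\section{Preliminaries}\label{sec:prelims}

A \emph{discounted payoff game} (DPG) $\G=(V_{\min},V_{\max},E,w,\lambda)$ is played on a finite directed graph $(V,E)$ in which every vertex has an outgoing edge. The set $V$ is the disjoint union of the vertices $V_{\min}$ of player Min and the vertices $V_{\max}$ of player Max. An edge $e$ carries a weight $w_e\in\mathbb R$ and a discount factor $\lambda_e\in[0,1)$. A \emph{play} is an infinite path $\rho=e_0e_1\ldots$, and its \emph{outcome} is
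\[
\out(\rho)=\sum_{i\ge0}\Lambda_i w_{e_i},\qquad\text{where }\Lambda_i=\prod_{j<i}\lambda_{e_j}.
\]

A positional \emph{strategy} of a player picks an outgoing edge at each of that player's vertices. A \emph{joint strategy} $\sigma$ consists of one strategy for each player, so it picks an edge $\sigma(v)$ at every vertex $v$. The \emph{value} $\val_\G(v)$ is the maximum over the strategies of Max of the minimum over the strategies of Min of the outcome of the resulting play from $v$.

Put $s_v=1$ for $v\in V_{\max}$ and $s_v=-1$ for $v\in V_{\min}$. The \emph{offset} of an edge $e=(v,v')$ under a valuation $x\in\mathbb R^V$ is
\[
\off(x,e)=s_v\bigl(x(v)-w_e-\lambda_e x(v')\bigr).
\]
We call $x$ a \emph{solution} if all offsets are non-negative, and we call $e$ \emph{sharp} for $x$ if $\off(x,e)=0$. A solution $x$ \emph{defines} $\sigma$ if all edges of $\sigma$ are sharp for $x$. As in~\cite{DDS26}, $\sigma$ is \emph{co-optimal} if all of its edges are sharp for $\val_\G$.

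Running times count exact arithmetic operations and comparisons.

\subsection{Linear programming}
A \emph{basis} is a set of $|V|$ edges that are simultaneously sharp for exactly one valuation. If this valuation is a solution, we call it a \emph{corner}. The main theorem uses only the following textbook fact~\cite[Chapter~2]{BT97}. If a finite system of linear inequations is feasible and its matrix has full column rank, then every affine function that is bounded below on the solutions attains its minimum at a corner.

\section{Outline and Motivating Example}\label{sec:outline}

We take the two-vertex game of~\cite[Section~3]{DDS26} and make $k$ copies of its Max vertex. Min owns a vertex $a$, whose only edge is a loop with weight $1$ and discount factor $\frac23$. Max owns $b_1,\ldots,b_k$. Each $b_i$ has a loop with discount factor $\frac13$ and an edge to $a$ with discount factor $\frac23$, both of weight $0$. These three kinds of edges have the offsets
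\[
1-\tfrac13x(a),\qquad \tfrac23x(b_i),\qquad x(b_i)-\tfrac23x(a).
\]

Suppose a joint strategy uses the loop at some $b_i$. In every solution, its offsets sum to at least $1-\frac13x(a)+\frac23x(b_i)\ge1+\frac16x(b_i)\ge1$, and the sum equals $1$ at $x=0$. Hence $2^k-1$ of the $2^k$ joint strategies have the same minimum. Starting from the strategy that uses all loops, progress requires $k$ simultaneous switches. The offsets at $x=0$ do not suggest any of them, as all edges of Max are sharp.

The switches become visible when we move $x$. The vertex $a$ has no sharp edge, and we reduce its offset by raising $x(a)$ by a small $t>0$. To keep a sharp edge without violating an inequation, each $b_i$ has to rise by $\frac23t$. Its edge to $a$ then stays sharp, while its loop does not. Selecting the edges that stay sharp makes all $k$ switches at once.

The general proof does the same. Vertices without a sharp edge move at unit speed, and the others follow along their sharp edges. No vertex moves faster than unit speed, so discounting ensures that the offsets at the former vertices shrink.

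\subsection{Comparison with earlier work}\label{ssec:compare}

Table~\ref{tab:compare} lists the ingredients of the original analysis next to ours.

\begin{table}[ht]
\centering\small
\begin{tabular}{l||l|l}
 & \textbf{Original analysis} & \textbf{This paper}\\ \hline
stopping test & fixed-point characterisation & telescoping sum\\
better strategies exist & value of a subgame & one greedy pass\\
finding them & neighbouring bases & the same pass\\
degenerate games & noise, stability, denominators & no further argument
\end{tabular}
\medskip
\caption{The ingredients of the two proofs.}\label{tab:compare}
\end{table}

The closest argument to ours is in Kozachinskiy's polyhedral value iteration~\cite[Section~3]{Koz21}. For a uniform discount factor $\lambda$, he moves through the same polyhedron along the value vector of a \emph{discounted normal play game} on the sharp edges. In that case, his vector is our direction, and the properties collected in Lemma~\ref{lem:move} appear in his analysis. He proves that the vector exists by Banach's theorem. He computes it by finding the vertices of value $\lambda^j$, and those of value $-\lambda^j$, layer by layer.

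We add two things. The first is the observation that this direction provides the update step of objective improvement, regardless of degeneracy. The second is Lemma~\ref{lem:greedy}, where a single invariant gives both existence and computation, for both signs and for edge-dependent discount factors. Settling vertices in greedy order is Dijkstra's idea~\cite{Dij59}; a two-player version appears in~\cite{KGZ06}. Absorbing the players into signs is the negamax convention~\cite{KM75}, and the telescoping sum is standard.

\section{General Objective Improvement}\label{sec:general}

We now recall the algorithm of~\cite{DDS26}. The \emph{objective} of a joint strategy $\sigma$ is
\[
f_\sigma(x)=\sum_{v\in V}\off(x,\sigma(v)).
\]
For a solution $x$ we have $f_\sigma(x)\ge0$, with equality exactly if $x$ defines $\sigma$.

\begin{obs}\label{obs:lp}
The objective $f_\sigma$ has a minimum $m(\sigma)\ge0$ over the solutions, and it is attained at a corner.
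\end{obs}

\begin{proof}
Let $M=\max_e|w_e|/(1-\lambda_e)$. The valuation $x(v)=s_vM$ is a solution, as $\off(x,e)\ge(1-\lambda_e)M-|w_e|\ge0$. The matrix has full column rank: if $z(v)=\lambda_ez(v')$ for all edges $e=(v,v')$, then looking at a vertex that maximises $|z(v)|$ shows $z=0$.
\end{proof}

\begin{defi}[Better Strategy, Admissible Set]
A joint strategy $\sigma'$ is \emph{better} than $\sigma$ if $m(\sigma')<m(\sigma)$. A set $A\subseteq E$ is \emph{admissible} for $\sigma$ and a solution $x$ if it contains all sharp edges, it contains an edge leaving each vertex, and $\off(x,e)\le\off(x,\sigma(v))$ for all $e=(v,v')\in A$.
\end{defi}

The admissible sets are the sets $E^\sigma_{\val}$ of~\cite{DDS26}. The sharp edges together with the edges of $\sigma$ always form one.

\begin{alg}[Objective Improvement]\label{alg:oi}
Start with any joint strategy $\sigma$ and repeat:
\begin{enumerate}
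\item[1.] Compute a corner $x$ with $f_\sigma(x)=m(\sigma)$.
\item[2.] If $f_\sigma(x)=0$, return $x$.
\item[3.] Replace $\sigma$ by any better joint strategy.
\end{enumerate}
\end{alg}

\begin{thm}\label{thm:main}
The following hold for every DPG $\G$.
\begin{enumerate}
\item[(a)] Let $x$ be a solution with $f_\sigma(x)=m(\sigma)>0$. Then every set $A$ that is admissible for $\sigma$ and $x$ contains the edges of a better strategy $\sigma'$. Given $x$ and $A$, such a $\sigma'$ can be computed deterministically with $O(|E|\log|E|)$ operations.
\item[(b)] If a solution $x$ defines $\sigma$, then $x=\val_\G$ and $\sigma$ is co-optimal.
\item[(c)] Algorithm~\ref{alg:oi} terminates and returns $\val_\G$, however its choices are made.
\item[(d)] A joint strategy $\sigma$ is co-optimal if, and only if, $m(\sigma)=0$.
\end{enumerate}
\end{thm}

Parts (b) and (d) give Theorem~4.3 of~\cite{DDS26}, and (c) is Corollary~4.5 there. Part (a) contains their Lemma~5.4, and it extends efficient improvement from their class of improving games to all games. We prove (a) in Section~\ref{sec:choose}, without using the other parts.

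\begin{proof}[Proof of (b)--(d)]
(b) Consider a play $\rho$ with edges $e_i=(v_i,v_{i+1})$. Substitute $w_{e_i}=x(v_i)-\lambda_{e_i}x(v_{i+1})-s_{v_i}\off(x,e_i)$ into its outcome. The values of $x$ telescope, and $\Lambda_i\to0$, so
\[
\out(\rho)=x(v_0)-\sum_{i\ge0}\Lambda_i\,s_{v_i}\off(x,e_i).
\]
If Max follows $\sigma$, the terms with $s_{v_i}=1$ vanish, and $\out(\rho)\ge x(v_0)$. If Min follows $\sigma$, the terms with $s_{v_i}=-1$ vanish, and $\out(\rho)\le x(v_0)$. Hence $x=\val_\G$, and the edges of $\sigma$ are sharp for $\val_\G$.

(c) Step~1 is possible by Observation~\ref{obs:lp}, and Step~3 by (a). As $m(\sigma)$ strictly decreases, none of the finitely many joint strategies occurs twice. The algorithm therefore stops with a solution that defines $\sigma$, which is $\val_\G$ by (b).

(d) By (c), $\val_\G$ is a solution. If $\sigma$ is co-optimal, then $f_\sigma(\val_\G)=0$, so $m(\sigma)=0$. The converse follows from (b).
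\end{proof}

\section{Choosing Better Strategies}\label{sec:choose}

Fix a solution $x$. Let $F$ be the set of its sharp edges, and let $U$ be the set of vertices with no outgoing edge in $F$. For $d\in\mathbb R^V$ and $t>0$, consider the valuation $x_t(v)=x(v)-t\,s_v\,d(v)$. Every edge $e=(v,v')$ satisfies
\begin{equation}\label{eq:move}
\off(x_t,e)=\off(x,e)+t\bigl(\mu_e\,d(v')-d(v)\bigr),
\qquad\text{where }\mu_e=s_vs_{v'}\lambda_e .
\end{equation}
From now on the players can be forgotten: all we use is that $|\mu_e|<1$.

\subsection{Finding a Direction}
We want $d(v)=1$ for $v\in U$. At any other vertex, the smallest offset should stay zero, so by~\eqref{eq:move} we want $d(v)$ to be the least of the terms $\mu_ed(v')$ over its sharp edges. For $d\in[-1,1]^V$, both requirements read $d(v)=\Phi_v(d)$, where
\[
\Phi_v(d)=\min\bigl(\{1\}\cup\{\mu_e\,d(v')\mid e=(v,v')\in F\}\bigr).
\]

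\begin{lem}\label{lem:greedy}
There is a $d\in[-1,1]^V$ with $d(v)=\Phi_v(d)$ for all $v\in V$. It can be computed with $O(|E|\log|E|)$ operations.
\end{lem}

\begin{proof}
Start with $d=0$ and all vertices \emph{open}. While there is an open vertex, take an open $u$ with the largest $|\Phi_u(d)|$, set $d(u):=\Phi_u(d)$, and \emph{close} $u$. This keeps $d$ in $[-1,1]^V$. We claim that every closed vertex $v$ always satisfies
\[
d(v)=\Phi_v(d)\qquad\text{and}\qquad|\Phi_v(d)|\ge|\Phi_z(d)|\ \text{ for all open }z.
\]

Consider the step that closes $u$, and let $c=|\Phi_u(d)|$. If $c=0$, then $d$ does not change and the claim is preserved. Otherwise, the only terms that change are of the form $\mu_ed(u)$, and they move from $0$ to a point of the open interval $(-c,c)$. Moving terms within an interval does not alter a minimum that lies outside it, and a minimum that lies inside stays inside. So $u$ and the closed vertices, which have $|\Phi_v(d)|\ge c$, keep their values $\Phi_v(d)$, while the open vertices still have $|\Phi_z(d)|\le c$. This proves the claim, and at the end all vertices are closed.

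For the running time, keep the terms of each $\Phi_v$ in a binary heap, and the open vertices in a further heap ordered by $|\Phi_v(d)|$. Each term changes at most once, at the cost of two heap updates.
\end{proof}

\subsection{Following the Direction}\label{ssec:follow}
Take $d$ from Lemma~\ref{lem:greedy}. As all terms $\mu_ed(v')$ are less than $1$, each $v\notin U$ has a sharp edge $e_v=(v,v')$ with $d(v)=\mu_{e_v}d(v')$.

\begin{lem}\label{lem:move}
For all sufficiently small $t>0$, the valuation $x_t$ is a solution, the edges $e_v$ are sharp for $x_t$, and $\off(x_t,e)<\off(x,e)$ for every edge $e$ with source in $U$.
\end{lem}

\begin{proof}
Consider the coefficient $\mu_ed(v')-d(v)$ of $t$ in~\eqref{eq:move}. It is non-negative for $e\in F$, because $d(v)=\Phi_v(d)$, and it is zero for $e=e_v$. It is negative if $v\in U$, because then $d(v)=1$. Finally, the edges outside $F$ have positive offsets under $x$, and these remain positive for small $t$.
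\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Let $\sigma'(v)=e_v$ for $v\notin U$, and let $\sigma'(v)$ be any edge of $A$ leaving $v$ for $v\in U$. All these edges lie in $A$, and they are found from $d$ in one scan of $E$. For small $t>0$, Lemma~\ref{lem:move} and the admissibility of $A$ give
\begin{equation}\label{eq:chain}
m(\sigma')\le f_{\sigma'}(x_t)\le f_{\sigma'}(x)\le f_\sigma(x)=m(\sigma).
\end{equation}
If $U\ne\emptyset$, the second inequality is strict. If $U=\emptyset$, then $f_{\sigma'}(x)=0$, and the third one is strict.
\end{proof}

This completes the proof of Theorem~\ref{thm:main}.

\subsection{Sharp and Improving Games}
Although we no longer need it for efficiency, the statement about neighbouring bases in~\cite[Theorem~5.9]{DDS26} can also be read off from~\eqref{eq:chain}.

A game is \emph{improving} if, whenever the corner of a basis does not minimise the objective of a joint strategy, exchanging one edge of the basis leads to a corner where that objective is smaller. It is \emph{sharp} if no solution has more than $|V|$ sharp edges. Sharp games are improving: if a linear program has a finite optimum, then a simplex pivot at a non-degenerate, non-optimal corner makes strict progress~\cite[Section~3.2]{BT97}.

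\begin{cor}\label{cor:neighbour}
Let $\G$ be improving, and let $x$ be a corner that minimises $f_\sigma$ and defines no joint strategy. Then every admissible set contains the edges of a better strategy $\sigma'$ such that a single exchange in a given basis of $x$ leads to a corner $y$ with $f_{\sigma'}(y)<f_\sigma(x)$.
\end{cor}

\begin{proof}
Here $U\ne\emptyset$. By~\eqref{eq:chain}, $x$ does not minimise $f_{\sigma'}$, and $f_{\sigma'}(x)\le f_\sigma(x)$. Now apply the definition of an improving game to $f_{\sigma'}$.
\end{proof}

The hypothesis that $x$ defines no joint strategy is the case considered in~\cite[Section~5.3]{DDS26}. It is used in the proof of their Theorem~5.9, though not repeated in its statement, and it cannot be dropped. To see this, take the game of Section~\ref{sec:outline} with $k=1$ and all discount factors changed to $\frac12$. The objective of the two loops has minimum $\frac12$, attained at $(x(a),x(b_1))=(2,1)$. At the only other corner, $(0,0)$, every objective equals $1$.

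The random noise of~\cite[Section~5.4]{DDS26} serves to make a game improving. Theorem~\ref{thm:main} has no such hypothesis, so it applies to the given weights directly.

\section{Discussion}\label{sec:discuss}

The proof yields a simple update rule: keep the current edge at each vertex that has no sharp edge, and choose $e_v$ everywhere else. The rule treats the players alike, and it depends on the weights only through the set of sharp edges. Each non-zero entry of $d$ is, up to sign, a product of fewer than $|V|$ discount factors, so the numbers have polynomial length on rational inputs. Positional determinacy comes out as a by-product, since the proof of Theorem~\ref{thm:main}(b) shows that the final strategies guarantee $\val_\G$ against any behaviour of the opponent.

Our running time concerns a single update. For the number of rounds, the proof gives only the number of joint strategies, as in~\cite{DDS26}. It would be interesting to know whether Kozachinskiy's bound of $O(|V|(2+\sqrt2)^{|V|})$ steps for a uniform discount factor~\cite{Koz21} carries over when a linear program is solved between two shifts.

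\begin{thebibliography}{DDS26}

\bibitem[BT97]{BT97}
D.~Bertsimas and J.~N. Tsitsiklis.
\emph{Introduction to Linear Optimization}.
Athena Scientific, 1997.

\bibitem[Com26]{Com26}
C.~Comin.
Explicit strongly polynomial bounds for mean-payoff and parity games.
arXiv:2612.09645, 2026.

\bibitem[DDS26]{DDS26}
D.~Dell'Erba, A.~Dumas, and S.~Schewe.
An objective improvement approach to solving discounted payoff games.
\emph{Logical Methods in Computer Science}, 22(1:17), 2026.
arXiv:2404.04124. Conference version in GandALF 2023.

\bibitem[Dij59]{Dij59}
E.~W. Dijkstra.
A note on two problems in connexion with graphs.
\emph{Numerische Mathematik}, 1:269--271, 1959.

\bibitem[FJS10]{FJS10}
J.~Fearnley, M.~Jurdzi\'nski, and R.~Savani.
Linear complementarity algorithms for infinite games.
In \emph{SOFSEM}, 2010. arXiv:0909.5653.

\bibitem[Jur98]{Jur98}
M.~Jurdzi\'nski.
Deciding the winner in parity games is in UP $\cap$ co-UP.
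\emph{Information Processing Letters}, 68(3):119--124, 1998.

\bibitem[KGZ06]{KGZ06}
L.~Khachiyan, V.~Gurvich, and J.~Zhao.
Extending Dijkstra's algorithm to maximize the shortest path by node-wise limited arc interdiction.
In \emph{CSR}, 2006.

\bibitem[KM75]{KM75}
D.~E. Knuth and R.~W. Moore.
An analysis of alpha-beta pruning.
\emph{Artificial Intelligence}, 6(4):293--326, 1975.

\bibitem[Koz21]{Koz21}
A.~Kozachinskiy.
Polyhedral value iteration for discounted games and energy games.
In \emph{SODA}, 2021. arXiv:2007.08575.

\bibitem[LXF26]{LXF26}
T.~Lu, H.~Xiao, and Q.~Fang.
A polynomial algorithm for stochastic mean-payoff games with a fixed number of random positions.
arXiv:2611.35463, 2026.

\bibitem[Pur95]{Pur95}
A.~Puri.
\emph{Theory of Hybrid Systems and Discrete Event Systems}.
PhD thesis, University of California, Berkeley, 1995.

\bibitem[Sha53]{Sha53}
L.~S. Shapley.
Stochastic games.
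\emph{Proceedings of the National Academy of Sciences}, 39(10):1095--1100, 1953.

\bibitem[ZP96]{ZP96}
U.~Zwick and M.~Paterson.
The complexity of mean payoff games on graphs.
\emph{Theoretical Computer Science}, 158:343--359, 1996.

\end{thebibliography}

\end{document}
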